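# Compact location in several metrics: unicriterion ratios for any fixed number of criteria, and O(log k) for k sum criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $p$ facilities on $n$ nodes when the distances between the facilities must be small in several metrics at once. For minimizing the sum of distances in one metric under a budget on the sum in another, Krumke, Marathe, Noltemeier, Radhakrishnan, Ravi and Rosenkrantz obtained the performance $((1+1/\gamma)(2-2/p),\,(1+\gamma)(2-2/p))$ for each $\gamma>0$. We remove the trade-off and obtain $(2-2/p,\,2-2/p)$ in polynomial time. More generally, for any fixed number of metrics, one placement meets every sum criterion within $2-2/p$, every variance criterion within $4-6/p$, and every diameter criterion within $2$.

When the number $k$ of sum criteria is part of the input, we give a deterministic polynomial-time algorithm that meets all of them within $O(\log k)$. A factor $(\log k)^{1-\varepsilon}$ is impossible unless NP has quasi-polynomial-time algorithms. With an extra factor $k^{O(k)}$ in the running time, the guarantee improves to $O(\log\log k)$. All the algorithms require the triangle inequality and may exceed the budgets by the stated factors.

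## 1. Introduction and motivation

A compact location problem asks for $p$ nodes of a network that lie close to one another. Closeness often has several meanings. The processors assigned to a job should have both low latency and low communication cost between them. A group of offices should be mutually accessible under each of many traffic scenarios. Every such requirement gives a separate metric on the same nodes.

Krumke et al. [12] studied these problems for one and two metrics. With one metric they approximate the minimum sum of distances within $2-2/p$. For two sum criteria they apply that algorithm to a weighted sum of the metrics. Their guarantee [12, Theorem 8.5] is $(4-4/p,\,4-4/p)$ in the balanced case, and either ratio approaches $2-2/p$ only as the other tends to infinity. With $k$ metrics, adding up the normalized metrics gives the factor $k(2-2/p)$.

We show that this loss is unnecessary. The unicriterion algorithm bounds the cost of a placement by the distances to one center. A good placement need not have a center that suits two metrics, but each metric can be given centers of its own. Once these are fixed, the bounds are linear in the placement and a knapsack-type problem remains. For fixed $k$ the centers can be enumerated.

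For unbounded $k$ there are too many choices, and finding the centers becomes the main difficulty. We maintain a fractional placement of maximum entropy and branch only on a metric that it serves badly. The branches lose enough entropy to keep the search tree polynomial, however large $k$ is.

Section 2 defines the problems, Section 3 states the results, and Section 4 discusses earlier work. Section 5 gives the lower bounds. Sections 6 and 7 treat a fixed and an unbounded number of criteria. Section 8 adds node weights, and Section 9 concludes.

## 2. Preliminaries and problem definitions

Let $V$ be a set of $n$ nodes and let $2\le p\le n$. A *placement* is a $p$-subset of $V$. A *metric* is a symmetric, nonnegative, rational function on $V\times V$ that vanishes on the diagonal and obeys the triangle inequality. Distinct nodes may be at distance zero. For a metric $c$, the *diameter*, *sum* and *variance* measures are

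$$\mathcal D_c(P)=\max_{u,v\in P}c(u,v),\qquad \mathcal S_c(P)=\sum_{\{u,v\}\subseteq P}c(u,v),\qquad \mathcal Q_c(P)=\sum_{\{u,v\}\subseteq P}c(u,v)^2 .$$

We write $c(Z,u)=\min_{z\in Z}c(z,u)$ and $a(A)=\sum_{u\in A}a(u)$. The base of $\log$ is 2. In asymptotic bounds, logarithms are taken to be at least 1.

**Definition 2.1.** An instance of the *$k$-criteria compact location problem*, $k\ge2$, consists of $V$, $p$, metrics $c_1,\dots,c_k$, measures $\mathcal M_i\in\{\mathcal D_{c_i},\mathcal S_{c_i},\mathcal Q_{c_i}\}$, and budgets $B_2,\dots,B_k\ge0$. A placement $P$ is *feasible* if $\mathcal M_i(P)\le B_i$ for all $i\ge2$. The least value of $\mathcal M_1$ on a feasible placement is $OPT$.

An algorithm has *performance* $(\alpha_1,\dots,\alpha_k)$ if it always does one of the following:

- It correctly reports that no feasible placement exists.
- It returns $P$ with $\mathcal M_i(P)\le\alpha_iB_i$ for $i\ge2$, and with $\mathcal M_1(P)\le\alpha_1OPT$ if the instance is feasible.

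Performance $\alpha$ means $(\alpha,\dots,\alpha)$. We call the problem TI-$k$-SUM when all measures are sums. For $k=2$ this is TI-(MIN-SUM, SUM) of [12].

**Observation 2.2.** Let $P$ be a placement and put $R_c(z,P)=\sum_{u\in P}c(z,u)$.

(a) $\mathcal S_c(P)\le(p-1)R_c(z,P)$ for every $z\in V$.

(b) The average of $R_c(v,P)$ over $v\in P$ is $2\mathcal S_c(P)/p$.

(c) $(p-1)\mathcal D_c(P)\le\mathcal S_c(P)$.

For (a), apply the triangle inequality through $z$ to every pair. Part (b) counts every pair twice. For (c), apply the triangle inequality to a farthest pair through each of the other $p-2$ nodes.

## 3. Summary of results

All our algorithms are deterministic.

1. For every fixed $k$, the $k$-criteria problem has a polynomial-time algorithm with ratio $2-2/p$ for each sum, $4-6/p$ for each variance, and $2$ for each diameter (Theorem 6.3). These are the ratios that [12] proves for a single criterion. For TI-(MIN-SUM, SUM), the performance $(2-2/p,\,2-2/p)$ takes $O(n^4p^3)$ arithmetic operations.

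2. There are two faster algorithms for TI-(MIN-SUM, SUM) (Theorem 6.4). One achieves $(2-2/p,\,(1+\varepsilon)(2-2/p))$ in $O(n^3/\varepsilon^3)$ operations. The other takes $O(n^2)$ operations for fixed $\gamma$. It improves both ratios of [12, Theorem 8.5] as well as its $O(n^2\log^2n)$ running time.

3. With $k$ part of the input, TI-$k$-SUM has a polynomial-time algorithm with performance $O(\log k)$. Performance $O(\log\log k)$ is possible in time $k^{O(k)}$ times a polynomial (Theorem 7.6).

4. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm for TI-$k$-SUM has performance $(\log k)^{1-\varepsilon}$ for a fixed $\varepsilon>0$ (Theorem 5.3).

A theorem of Manurangsi directly implies that, under Almost-ETH, the leading constants 2, 4 and 2 in item 1 cannot be lowered (Proposition 5.2). We do not claim that the terms of order $1/p$ are optimal.

## 4. Related work

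The closest work is [12], whose treatment of two sums uses the parametric search of Marathe et al. [15]. We know of no later improvement for two sums in general metrics. Our bound through a center, the averaging over centers, and the handling of diameters and node weights all build on [12]. Better unicriterion ratios are known for geometric instances; see Bender et al. [3].

Chakrabarty, Conroy and Sarkar [4] study median and supplier problems in several metrics. Those problems have constant-factor approximations for two metrics, but no finite approximation for three unless P = NP.

If every criterion is a sum of node weights, our problem becomes min–max selection. Kasperski, Kurpisz and Zieliński [10] gave an $O(\log k)$-approximation for it and excluded constant factors unless P = NP. Doerr [7] improved the ratio to $O(\log k/\log\log k)$. Hardness factors $(\log k)^{1-\varepsilon}$ are known for the related problems of representatives selection [11] and vector scheduling [16]. Our proof of Theorem 5.3 adapts Sandeep's amplification by lexicographic products [16].

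Several of our tools are standard. Lemma 6.1 combines rounded dynamic programming [9] with the rounding of a basic solution [8]. Lemma 7.1 is pipage rounding [1] with a pessimistic estimator, in the spirit of [7]. Lemma 7.2 uses the region growing of Awerbuch and Peleg [2] with a stopping rule of Seymour's type [17]. Relative entropy is a familiar measure of progress in mistake-bound learning [13]. The new elements are the use of separate centers for the criteria and the searches for these centers in Section 7.

## 5. Hardness results

*Almost-ETH* is the hypothesis that, for every $\gamma>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\gamma}})$. We use two known results.

**Theorem 5.1.**

(a) (Manurangsi [14, Theorem 1].) *Assume Almost-ETH and fix $\sigma>0$. No polynomial-time algorithm, given a graph and $p$, distinguishes graphs with a $p$-clique from graphs in which every $p$ nodes span at most $\sigma\binom p2$ edges.*

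(b) (Zuckerman [19].) *There is $\gamma\in(0,1)$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no quasi-polynomial-time algorithm approximates maximum independent set on $N$ nodes within $N/2^{(\log N)^{1-\gamma}}$.*

**Proposition 5.2.** *Assume Almost-ETH and fix $k$ and $\varepsilon\in(0,1)$. No polynomial-time algorithm has $\alpha_i\le2-\varepsilon$ for a sum or diameter criterion, or $\alpha_i\le4-\varepsilon$ for a variance criterion, whatever its other ratios are.*

**Proof.** As in [12], let $c_i$ be 1 on the edges of a graph and 2 on its non-edges. Let the other metrics be zero. If $i\ge2$, take the cost of a $p$-clique as $B_i$. When a $p$-clique exists, the algorithm returns $p$ nodes of edge density at least $\varepsilon/3$. This contradicts Theorem 5.1(a) with $\sigma=\varepsilon/4$. □

**Theorem 5.3.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, TI-$k$-SUM with $k$ part of the input has no polynomial-time algorithm with performance $(\log k)^{1-\varepsilon}$.*

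**Proof.** Suppose that such an algorithm exists. Let $G=(W,E)$ have $N$ nodes, with $N$ large and $E\neq\emptyset$. Put $s=\lceil2^{(\log N)^{1-\gamma}}\rceil$, with $\gamma$ from Theorem 5.1(b). Let $h$ be the least integer with $2^h\ge(\log N)^{2/\varepsilon}$.

A *1-tree* is an edge of $G$, viewed as a subset of $W$. For $j\ge2$, a *$j$-tree* is a set $(\{a\}\times T)\cup(\{b\}\times T')\subseteq W^j$, where $ab\in E$ and $T,T'$ are $(j-1)$-trees. By induction, a $j$-tree has $2^j$ elements and there are at most $N^{2(2^j-1)}$ of them.

Take $V=W^h$, $p=\lceil N/s\rceil^h$, and the zero metric as objective. For each $h$-tree $T$ introduce the metric $c_T(u,v)=\mathbf 1_T(u)+\mathbf 1_T(v)$, $u\ne v$, with budget $p-1$. Then $\mathcal S_{c_T}(P)=(p-1)|P\cap T|$. The instance has quasi-polynomial size, and

$$(\log k)^{1-\varepsilon}\le(2^{h+1}\log N)^{1-\varepsilon}\le2^h\cdot\frac{2}{\log N}<2^h .$$

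Suppose that $G$ has an independent set $I$ of size $\lceil N/s\rceil$. By induction, $I^h$ meets every $h$-tree at most once, so it is feasible. The algorithm therefore returns a placement that contains no whole $h$-tree. Its size exceeds $hsN^{h-1}$, because $h=O(\log\log N)$ implies $hs^{h+1}<N$.

We claim that an independent set of size greater than $s$ can be extracted from any $X\subseteq W^j$ that contains no $j$-tree and has $|X|>jsN^{j-1}$. For $j=1$, take $X$. For $j\ge2$, put

$$X_a=\{w:(a,w)\in X\},\qquad A=\{a:|X_a|>(j-1)sN^{j-2}\}.$$

Then $|X|\le|A|N^{j-1}+(j-1)sN^{j-1}$, so $|A|>s$. If $A$ is independent, take $A$. Otherwise $A$ contains an edge $ab$, and one of $X_a,X_b$ contains no $(j-1)$-tree. Find it by enumerating the trees and recurse.

Output this independent set if one is obtained, and a single node otherwise. This is a quasi-polynomial-time $N/s$-approximation, contrary to Theorem 5.1(b). □

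## 6. Algorithms for a fixed number of criteria

For $p=2$ we can inspect all placements, so assume $p\ge3$ in this section.

### 6.1. Basic technique

We first solve the problem with linear criteria.

**Lemma 6.1.** *Let $W$ have at most $n$ items, with nonnegative rational weights $a_1,\dots,a_k$, where $k\ge2$. Let $m\ge0$ be an integer, $b_2,\dots,b_k\ge0$, and $0<\varepsilon\le1$. Call an $m$-subset $A^*$ admissible if $a_i(A^*)\le b_i$ for all $i\ge2$.*

*In time $(k/\varepsilon)^{O(k)}$ times a polynomial, one can either correctly report that no admissible set exists, or find an $m$-subset $A$ such that $a_i(A)\le(1+\varepsilon)b_i$ for $i\ge2$ and $a_1(A)\le a_1(A^*)$ for every admissible $A^*$. For $k=2$, $O(n/\varepsilon^3)$ arithmetic operations suffice.*

**Proof.** Delete every item that exceeds a budget by itself. Drop the zero budgets and scale the others to 1. Call $u$ *heavy* if $a_i(u)>\varepsilon/(2k)$ for some $i\ge2$, and *light* otherwise. An admissible set has at most $h=\lceil2k^2/\varepsilon\rceil$ heavy items.

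Round the weights $a_i$, $i\ge2$, of the heavy items down to multiples of $\varepsilon/(2h)$. For each $j\le h$ and each vector $(s_i)$ of rounded totals in $[0,1]$, find a set of $j$ heavy items with these totals and least $a_1$-weight, if one exists. Dynamic programming over the items does this with a table of at most $(h+1)(2h/\varepsilon+1)^{k-1}$ entries.

For each set found, solve the following linear program over the light items:

$$\min\ a_1\cdot\xi\quad\text{subject to}\quad\sum_u\xi_u=m-j,\qquad a_i\cdot\xi\le1-s_i\ \ (i\ge2),\qquad0\le\xi\le1 .$$

An optimal vertex has at most $k$ fractional coordinates, and their sum is an integer. Set that many of them to 1, choosing those of least $a_1$-weight, and set the rest to 0. This does not increase the objective, and it adds at most $\varepsilon/2$ to each other weight. Restoring the true weights of the heavy items adds at most another $\varepsilon/2$.

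Return the resulting $m$-set of least $a_1$-weight, or report failure if there is none. For an admissible $A^*$, its heavy part determines a table entry and its light part is feasible for the corresponding program. This proves the guarantee.

For $k=2$ there are $O(1/\varepsilon^3)$ entries. Each program has at most two constraints besides the bounds on the variables, and is solvable in $O(n)$ operations [18]. □

Next we bound the sum and the variance by linear functions. Let $q\in\{1,2\}$, $w=c^q$, and $\mathcal M(P)=\sum_{\{u,v\}\subseteq P}w(u,v)$. For a set $T\subseteq P$ of $t\in\{1,2\}$ *centers*, define

$$U(T,P)=\mathcal M(T)+\Bigl(1+\frac{2^{q-1}(p-t-1)}{t}\Bigr)\sum_{v\in T}\sum_{u\in P\setminus T}w(v,u),\qquad \rho_t=1+(2^q-1)\frac{\binom{p-t}{2}}{\binom p2}.$$

Thus $\rho_1=2-2/p$ for the sum and $\rho_1=4-6/p$ for the variance.

**Lemma 6.2.** *Let $P$ be a placement.*

(a) *$\mathcal M(P)\le U(T,P)$ for every $t$-subset $T$ of $P$.*

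(b) *The average of $U(T,P)$ over these subsets is $\rho_t\mathcal M(P)$.*

(c) *$\bigl(1+\frac1{2p}\bigr)\rho_2\le\rho_1$.*

**Proof.** For $u,u'\in P\setminus T$ and $v\in T$ we have $w(u,u')\le2^{q-1}(w(v,u)+w(v,u'))$. Average over $v$ and sum over the pairs. Each $u$ lies in $p-t-1$ of them, which gives (a).

For a uniformly random $T$, each pair of $P$ is equally likely to lie inside $T$, and equally likely to join $T$ to $P\setminus T$. So the average in (b) is

$$\frac{\mathcal M(P)}{\binom p2}\left[\binom t2+t(p-t)+2^q\binom{p-t}2\right]=\rho_t\mathcal M(P).$$

Finally, $\rho_1-\rho_2=(2^q-1)\frac{2(p-2)}{p(p-1)}\ge(2^q-1)/p$, while $\rho_2\le2^q\le2(2^q-1)$. This gives (c). □

By (c), a second center saves enough to pay for the error in Lemma 6.1.

### 6.2. Approximating all criteria at once

Suppose that the objective is a sum or a variance. Let $J$ index the sum and variance budgets. Write $U_i$ and $\rho_{i,t}$ for the quantities above that belong to criterion $i$.

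> **Procedure SEPARATE-CENTERS**
>
> 1. Enumerate all choices of a singleton $T_1=\{v\}$ and two-element sets $T_i$, $i\in J$, whose union $T$ has at most $p$ nodes. For each choice do Steps 2–4.
> 2. Let $V'$ consist of the nodes $u$ with $c_j(v,u)\le B_j$ for every diameter budget $j$. Skip the choice if $T\not\subseteq V'$.
> 3. For $i\in J\cup\{1\}$ and $A\subseteq V'\setminus T$, write $U_i(T_i,T\cup A)=e_i+a_i(A)$, with constants $e_i\ge0$ and weights $a_i\ge0$. For $i\in J$ put $b_i=\rho_{i,2}B_i-e_i$. Skip the choice if some $b_i<0$.
> 4. Apply Lemma 6.1 to $V'\setminus T$ with $m=p-|T|$ and $\varepsilon=1/(2p)$, using zero weights and budgets for the diameter criteria. If it returns $A$, record $P=T\cup A$ with the value $U_1(T_1,P)$.
> 5. Return a recorded placement of least value. If there is none, report infeasibility.

**Theorem 6.3.** *For every fixed $k$, the $k$-criteria compact location problem has a polynomial-time algorithm with performance $(\alpha_1,\dots,\alpha_k)$, where $\alpha_i=2-2/p$ for a sum, $\alpha_i=4-6/p$ for a variance, and $\alpha_i=2$ for a diameter.*

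*In particular, TI-(MIN-SUM, SUM) has an algorithm with performance $(2-2/p,\,2-2/p)$ that uses $O(n^4p^3)$ arithmetic operations.*

**Proof.** A recorded placement $P$ lies in $V'$, so it meets each diameter budget within a factor 2. For $i\in J$, Lemmas 6.1 and 6.2 give

$$\mathcal M_i(P)\le U_i(T_i,P)\le e_i+(1+\varepsilon)b_i\le(1+\varepsilon)\rho_{i,2}B_i\le\rho_{i,1}B_i .$$

Let $P^*$ be an optimal feasible placement. Apply Lemma 6.2(b) to each criterion separately. This gives sets $T_i\subseteq P^*$ with

$$U_1(T_1,P^*)\le\rho_{1,1}OPT,\qquad U_i(T_i,P^*)\le\rho_{i,2}B_i\quad(i\in J).$$

For this choice, $P^*\subseteq V'$ and $P^*\setminus T$ is admissible. So a placement of value at most $\rho_{1,1}OPT$ is recorded. By Lemma 6.2(a), the returned placement has $\mathcal M_1(P)\le\rho_{1,1}OPT$.

If the objective is a diameter, make it a budget and add a zero objective. Try the distances of $c_1$ as its budget in increasing order. The first success occurs at a value at most $OPT$.

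There are $n^{O(k)}$ choices of centers, each handled in polynomial time for fixed $k$. For two sums there are $O(n^3)$ choices, each costing $O(np^3)$ operations. □

### 6.3. Faster algorithms for two sums

**Theorem 6.4.** *TI-(MIN-SUM, SUM) has algorithms with the following guarantees.*

(a) *For $0<\varepsilon\le1$: performance $(2-2/p,\,(1+\varepsilon)(2-2/p))$ in $O(n^3/\varepsilon^3)$ arithmetic operations.*

(b) *For fixed $\gamma>0$: performance*
$$\Bigl((1+1/\gamma)(2-2/p)-1/\gamma,\ \ (1+\gamma)(2-2/p)-\gamma/2\Bigr)$$
*in $O(n^2)$ arithmetic operations.*

**Proof.** For (a), run the procedure with a singleton $T_2$, with $b_2=(2-2/p)B_2-e_2$, and with the given $\varepsilon$. There are $n^2$ choices. The preceding proof applies with $t=1$, without its use of Lemma 6.2(c).

For (b), let $P^*$ be optimal. For $v\in P^*$ put

$$X_i(v)=U_i(\{v\},P^*)/\mathcal S_{c_i}(P^*)-1 .$$

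If the denominator vanishes, so does the numerator, and we put $X_i(v)=0$. By Lemma 6.2, $X_i$ is nonnegative and has average at most $1-2/p$. Hence some $v$ satisfies $\gamma X_1(v)+X_2(v)\le(1+\gamma)(1-2/p)$. For this $v$ we have $U_1(\{v\},P^*)\le\alpha\,OPT$ and $U_2(\{v\},P^*)\le\beta B_2$, where

$$\alpha=1+(1+1/\gamma)(1-2/p),\qquad\beta=1+(1+\gamma)(1-2/p).$$

Run the procedure on the $n$ choices $T_1=T_2=\{v\}$, with $b_2=\beta B_2$ and $\varepsilon=\gamma/(4+2\gamma)$. Its performance is $(\alpha,(1+\varepsilon)\beta)$. Since $\beta\le2+\gamma$, we have $\varepsilon\beta\le\gamma/2$, which gives the stated ratios. □

## 7. Algorithms for many sum criteria

We now consider TI-$k$-SUM with $k$ part of the input.

### 7.1. Basic technique

It suffices to treat the version with a budget on every criterion. Indeed, scale $c_1$ to integers and run a binary search on $B_1\in\{0,\dots,\mathcal S_{c_1}(V)\}$. Failure at the largest value proves infeasibility. Otherwise the search finds a successful $B_1$ such that $B_1=0$ or $B_1-1$ fails, and then $B_1\le OPT$.

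Scale every metric with a positive budget so that $B_i=p^2/2$. Fix a feasible placement $P^*$ for the analysis. By Observation 2.2(c), its diameter in each scaled metric is at most $p$.

Guess a node $v_0\in P^*$ by trying all nodes. Delete the nodes farther than $p$ from $v_0$ in a scaled metric, and those at positive distance from $v_0$ in a metric with budget zero. All of $P^*$ survives. The metrics with budget zero now vanish, so we can give them budget $p^2/2$ too.

From now on $V$ is the remaining set, $p\le|V|\le n$, and **all distances are at most $2p$**. If no guess produces a placement, we report infeasibility.

Let $\Delta$ be the polytope of probability distributions $y$ on $V$ with $y_u\le1/p$ for all $u$. Write $\mathbb E_yf=\sum_uy_uf(u)$. The uniform distribution $y^*$ on $P^*$ lies in $\Delta$. If $d$ is one of the metrics, or an average of several of them, then $\mathcal S_d(P^*)\le p^2/2$. Observation 2.2(b) therefore gives

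$$\mathbb E_{y^*}d(v,\cdot)\le1\quad\text{for some }v\in P^*.\tag{1}$$

A *$C$-fractional placement* is a point $x\in\Delta$ together with nodes $z_1,\dots,z_k$ such that $\mathbb E_xc_i(z_i,\cdot)\le C$ for all $i$.

**Lemma 7.1.** *Given a rational $C$-fractional placement and an integer $\lambda\ge1$, one can find in polynomial time a placement $P$ with*
$$\mathcal S_{c_i}(P)\le\frac{4\ln k+2\lambda C}{\ln(1+\lambda)}\,B_i\quad\text{for all }i.$$

**Proof.** Put $\xi=px$ and $a_i(u)=c_i(z_i,u)/(2p)\in[0,1]$. Then $a_i\cdot\xi\le C/2$, so

$$\Psi(\xi):=\sum_i\prod_u\bigl(1+\lambda a_i(u)\xi_u\bigr)\le ke^{\lambda C/2}.$$

While $\xi$ is not integral, choose two fractional coordinates and vary them within $[0,1]$, keeping their sum fixed. The function $\Psi$ is concave on this segment, so moving to one of its ends does not increase $\Psi$. The move makes another coordinate integral.

We end at the indicator vector of a placement $P$. Since $(1+\lambda)^a\le1+\lambda a$ for $a\in[0,1]$, we get $(1+\lambda)^{a_i(P)}\le ke^{\lambda C/2}$. By Observation 2.2(a), $\mathcal S_{c_i}(P)\le2p^2a_i(P)=4B_ia_i(P)$. □

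To find the centers we group the candidates into clusters. For a metric $d$ and $Y\subseteq V$, let $\Gamma(Y)=\{u:d(Y,u)\le16\}$, with $\Gamma(\emptyset)=\emptyset$.

**Lemma 7.2.** *Let $\mu$ be a rational distribution on $V$ with all $\mu_u\ge\eta>0$. Let $Z\subseteq V$ and let $t\ge1$ be an integer. In time polynomial in the input size and $t$, one can partition $Z$ into clusters $Y$, each contained in the ball of radius $32t$ around a node $z_Y$, such that*
$$\sum_Y\mu(\Gamma(Y))^2\le\eta^{-1/(2^t-1)}\,\mu(\Gamma(Z)).$$

**Proof.** Put $K=\eta^{-1/(2^t-1)}$. Pick an unclustered $z\in Z$. Let $Y_s$ be the set of unclustered nodes of $Z$ within distance $32s$ of $z$, and let $m_s=\mu(\Gamma(Y_s))$.

Some $s\in\{0,\dots,t-1\}$ satisfies $m_{s+1}^2\le Km_s$. Otherwise $m_{s+1}/K>(m_s/K)^{1/2}$ for all these $s$, which gives the contradiction $m_t>K(\eta/K)^{2^{-t}}=1$.

Choose $s$ to minimize $m_{s+1}^2/m_s$. Make $Y_{s+1}$ a cluster, call $\Gamma(Y_s)$ its kernel, and repeat. Every node left unclustered is at distance more than 32 from $Y_s$. The kernels are therefore disjoint subsets of $\Gamma(Z)$. Summing $m_{s+1}^2\le Km_s$ over the clusters proves the lemma. □

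Our measure of progress is entropy. Write

$$H(y)=-\sum_uy_u\ln y_u,\qquad \mathrm{KL}(y\|\mu)=\sum_uy_u\ln(y_u/\mu_u).$$

For a nonempty polytope $F\subseteq\Delta$, let $H(F)=\max_{y\in F}H(y)\in[0,\ln n]$. We use four standard facts [5, 6]:

- If $x^*$ maximizes $H$ on $F$, then $\mathrm{KL}(y\|x^*)\le H(F)-H(y)$ for every $y\in F$.
- Pinsker's inequality: $\|y-\mu\|_1^2\le2\,\mathrm{KL}(y\|\mu)$.
- Merging outcomes does not increase KL.
- $\mathrm{KL}(y\|\mu)\ge-\mathbb E_yf-\ln\mathbb E_\mu e^{-f}$ for every function $f$, by Jensen's inequality.

Fix $\delta=1/(100n^2)$ and $\eta=\delta/(2n)$.

**Lemma 7.3.** *Given rational inequalities defining a nonempty polytope $F\subseteq\Delta$, one can compute in polynomial time a rational $x\in F$ and a rational distribution $\mu$ with $\mu_u\ge\max\{\eta,x_u/2\}$ for all $u$, such that*
$$H(F)-H(y)\ge\mathrm{KL}(y\|\mu)-\delta\quad\text{for all }y\in F.\tag{2}$$
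*Moreover, let $F'\subseteq F$ be a nonempty polytope whose points all satisfy $\mathbb E_yd(Y,\cdot)\le1$, for a metric $d$ and a nonempty set $Y$. Then*
$$H(F)-H(F')\ge\frac{15}{16}\ln\frac1{\mu(\Gamma(Y))}-\frac14.\tag{3}$$

**Proof.** Approximate $-s\ln s$ on $[0,1]$ within $\eta^2/(4n)$ by a rational concave piecewise linear function with polynomially many pieces. Linear programming then gives $x\in F$ with $H(x)\ge H(F)-\eta^2/2$. The first two facts imply $\|x-x^*\|_1\le\eta$.

Put $\mu_u=(1-\delta/2)x_u+\delta/(2|V|)$. The stated lower bounds hold, and $\mu_u\ge(1-\delta/2)x^*_u$. Hence $\mathrm{KL}(y\|\mu)\le\mathrm{KL}(y\|x^*)+\delta$, which gives (2).

Let $y$ maximize $H$ on $F'$. By Markov's inequality, $\theta:=y(\Gamma(Y))\ge15/16$. Merging the outcomes into $\Gamma(Y)$ and its complement gives

$$\mathrm{KL}(y\|\mu)\ge\theta\ln\frac1{\mu(\Gamma(Y))}-H(\theta,1-\theta).$$

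The binary entropy here is less than $0.234$, and $\delta<0.01$. Now (3) follows from (2). □

### 7.2. Finding the centers when k is small

The first search settles at least half of the remaining metrics in each step.

**Lemma 7.4.** *In time $2^{O(k)}$ times a polynomial, one can list tuples $(z_1,\dots,z_k)$ such that one of them satisfies $\mathbb E_{y^*}c_i(z_i,\cdot)\le C_1$ for all $i$, where $C_1=O(\log\log k)$.*

**Proof.** Put $L=\lfloor\log k\rfloor+1$, $t=\lceil\log(L+1)\rceil$ and $C_1=2(32t+1)$. A state consists of a nonempty polytope $F$, a set $I$ of unsettled indices, and centers for the other indices. The root has $F=\Delta$ and $I=\{1,\dots,k\}$. A state with $I=\emptyset$ outputs its tuple.

At any other state, let $d$ be the average of the metrics $c_i$, $i\in I$. Compute $\mu$ by Lemma 7.3, and partition $V$ with respect to $d$ by Lemma 7.2. Create a child for every cluster $Y$ and every $I'\subseteq I$ with $|I'|\ge|I|/2$. The child settles the indices in $I'$ with the center $z_Y$, and has the polytope

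$$F'=\{y\in F:\mathbb E_yd(Y,\cdot)\le1\}.$$

Discard the child if $F'$ is empty.

Suppose that $y^*\in F$, and let $Y$ contain the node given by (1). Then $y^*\in F'$ and $\mathbb E_{y^*}d(z_Y,\cdot)\le32t+1$. By Markov's inequality, at least half of the indices $i\in I$ satisfy $\mathbb E_{y^*}c_i(z_Y,\cdot)\le C_1$. Taking these as $I'$ at every step leads to the required tuple.

To count states, give a state the weight $e^{3H(F)}\ge1$. By (3), a child for $Y$ has at most $3\mu(\Gamma(Y))^2$ times the weight of its parent. By Lemma 7.2, all children together have at most $3\cdot2^{|I|}\eta^{-1/L}$ times that weight.

At depth $\ell$ we have $|I|\le k/2^\ell$, so the depth is at most $L$. The root has weight at most $n^3$. Each level therefore has total weight, and hence size, at most $n^3\,3^L4^k/\eta=2^{O(k)}n^6$. □

### 7.3. Finding the centers for arbitrary k

For large $k$ we cannot afford to lose a constant factor for each metric. We need a branching rule under which the total weight does not grow at all.

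**Lemma 7.5.** *For every $k$, provided that $P^*$ exists and survives the deletions, an $O(\log\log n)$-fractional placement can be found in polynomial time. The search terminates in polynomial time in any case.*

**Proof.** Let $t$ be the least integer with $2^t-1\ge\log(1/\eta)$. Then $t=O(\log\log n)$, and the factor in Lemma 7.2 is at most 2. Put $r=32t+16$ and $C=r+32+6t$.

A state is a tuple $(Z_1,\dots,Z_k)$ of nonempty sets of candidate centers. Its polytope is

$$F=\{y\in\Delta:\mathbb E_yc_i(Z_i,\cdot)\le1\text{ for all }i\}.$$

States with empty $F$ are discarded. At the root, every $Z_i$ equals $V$.

At a state, compute $x$ and $\mu$ by Lemma 7.3. If every $i$ has a node $z_i\in V$ with $\mathbb E_\mu c_i(z_i,\cdot)\le C$, stop. Since $x\le2\mu$, we have found a $2C$-fractional placement.

Otherwise choose an index $i$ with no such node, and write $c=c_i$ and $Z=Z_i$. We partition $Z$ as described below, and create one child for each nonempty part by substituting that part for $Z_i$. The polytope $F'$ of a child is contained in $F$. We will prove that

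$$\sum_{\text{children}}e^{-24(H(F)-H(F'))}\le1,\qquad H(F)-H(F')\ge\frac1{4n^2}\ \text{ for each child}.\tag{4}$$

One estimate is used twice. Suppose that Lemma 7.2 partitions $Z'\subseteq Z$ with respect to $c$, and that every cluster has $m_Y:=\mu(\Gamma(Y))\le\beta\le1/2$. Since $\frac7{16}\ln2>\frac14$, inequality (3) shows that the child for $Y$ loses entropy at least $\frac12\ln(1/m_Y)$. This is more than $1/(4n^2)$. These children contribute to the sum in (4) at most

$$\sum_Ym_Y^{12}\le\beta^{10}\sum_Ym_Y^2\le2\beta^{10}\mu(\Gamma(Z')).\tag{5}$$

*Case 1: every closed $c$-ball of radius $r$ has $\mu$-mass at most $1/2$.* Partition all of $Z$ by Lemma 7.2. Each $\Gamma(Y)$ lies in a ball of radius $r$. So (5) applies with $\beta=1/2$, and (4) follows.

*Case 2: the closed ball of radius $r$ around some node $z$ has mass greater than $1/2$.* Define

$$g(u)=c(z,u)-r,\qquad\tau(s)=\mu\{u:g(u)>s\},\qquad D_j=32^{2^j},\qquad J_j=\int_{D_j}^{D_{j+1}}\tau(s)\,ds .$$

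Distances are at most $2p\le2n<D_t$. By the choice of $i$,

$$C<\mathbb E_\mu c(z,\cdot)\le r+32+\sum_{j=0}^{t-1}J_j .$$

Hence there is a least $j$ with $J_j\ge6$. Put $D=D_j$. Then $D_{j+1}=D^2$, and $D<2n$ because $\tau(D)>0$. Take $Z^0=\{v\in Z:g(v)\le D\}$ as one part, and partition $Z'=Z\setminus Z^0$ by Lemma 7.2.

First consider the child for $Z^0$, if it exists. Let $y$ maximize the entropy on its polytope, and put

$$f(u)=\frac{\min\{\max\{g(u)-D,0\},\,D^2-D\}}{D^2}\in[0,1].$$

The triangle inequality gives $g(u)-D\le c(Z^0,u)$, so $\mathbb E_yf\le1/D^2$. On the other hand, $\mathbb E_\mu f=J_j/D^2\ge6/D^2$. Using $e^{-f}\le1-f/2$, we obtain

$$\mathrm{KL}(y\|\mu)\ge-\mathbb E_yf-\ln\mathbb E_\mu e^{-f}\ge-\mathbb E_yf+\tfrac12\mathbb E_\mu f\ge\frac2{D^2}.$$

Since $\delta\le1/D^2$, inequality (2) shows that this child loses entropy at least $1/D^2\ge1/(4n^2)$. It contributes at most $e^{-24/D^2}\le1-1/D^2$ to the sum in (4).

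For the other children, put $\beta=\tau(D-16)$. Every node of $\Gamma(Z')$ has $g>D-16$, so $\mu(\Gamma(Z'))\le\beta$. We claim that $\beta\le D^{-1/5}\le1/2$.

- If $j=0$, then $\beta\le\tau(0)<1/2=D^{-1/5}$.
- If $j\ge1$, then $D\ge1024$. The minimality of $j$ gives $6>J_{j-1}\ge(D-16-\sqrt D)\beta\ge D\beta/2$. Thus $\beta<12/D\le D^{-1/5}$.

By (5), these children contribute at most $2\beta^{11}\le\beta^{10}\le1/D^2$. This proves (4) in Case 2.

*Running time.* Give a state the weight $e^{24H(F)}\in[1,n^{24}]$. By (4), the total weight does not increase from one level to the next, so each level has at most $n^{24}$ states. Also by (4), the depth is at most $4n^2\ln n$. Each state is processed in polynomial time and has at most $n$ prospective children.

*Correctness.* For every $i$, fix a node $v_i$ satisfying (1) for $c_i$. A state with $v_i\in Z_i$ for all $i$ has $y^*\in F$, so it is not discarded. The root is such a state. If the search does not stop at such a state, one of its children has the same property, because the parts cover $Z$. The tree is finite, so the search stops with a fractional placement. □

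### 7.4. Performance guarantee

**Theorem 7.6.** *Consider TI-$k$-SUM with $k$ part of the input.*

(a) *There is a deterministic polynomial-time algorithm with performance $O(\log k)$. If $k\le\log n$ or $\log k\ge(\log\log n)^2$, its performance is $O(\log k/\log\log k)$.*

(b) *There is a deterministic algorithm with performance $O(\log\log k)$ whose running time is $k^{O(k)}$ times a polynomial.*

**Proof.** (a) If $k\le\log n$, Lemma 7.4 takes polynomial time. Testing each listed tuple by linear programming gives a $C$-fractional placement with $C=O(\log\log k)$. If $k>\log n$, Lemma 7.5 gives one with $C=O(\log\log n)=O(\log k)$. Lemma 7.1 with $\lambda=1$ now gives performance $O(\log k)$.

In the two stated ranges we have $C=O(\sqrt{\log k})$. There we take $\lambda=\lceil\sqrt{\log k}\,\rceil$ and obtain $O(\log k/\log\log k)$.

(b) For each tuple from Lemma 7.4, apply Lemma 6.1 with $m=p$, $\varepsilon=1$, a zero objective, and the $k$ constraints $R_{c_i}(z_i,P)\le pC_1$. For one of the tuples, $P^*$ is admissible. By Observation 2.2(a), any placement returned satisfies $\mathcal S_{c_i}(P)\le2p^2C_1=4C_1B_i$ for all $i$. □

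## 8. Extension to the node-weighted case

Suppose that a sum criterion has the form $\mathcal S_c(P)+\omega(P)$, with node weights $\omega\ge0$. Following the idea of [12, Section 9], move the weights onto the edges:

$$c'(u,v)=c(u,v)+\frac{\omega(u)+\omega(v)}{p-1}\qquad(u\ne v).$$

Then $c'$ is a metric. Each node of a placement lies in $p-1$ pairs, so $\mathcal S_{c'}(P)=\mathcal S_c(P)+\omega(P)$. Theorems 6.3, 6.4 and 7.6 therefore hold unchanged when every sum criterion has its own nonnegative node weights.

## 9. Concluding remarks

The table compares the guarantees for sum criteria under the triangle inequality. Here $\rho=2-2/p$.

| Number of criteria | By combining the metrics | This paper | Excluded in polynomial time |
|---|---|---|---|
| $2$ | $((1+1/\gamma)\rho,\,(1+\gamma)\rho)$ [12] | $(\rho,\rho)$ | $2-\varepsilon$ in either criterion, under Almost-ETH |
| Fixed $k$ | $k\rho$ | $\rho$ | $2-\varepsilon$ in any criterion, under Almost-ETH |
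| $k$ in the input | $k\rho$ | $O(\log k)$ | $(\log k)^{1-\varepsilon}$, unless NP has quasi-polynomial-time algorithms |

Three questions remain open. Can two sums be approximated within $(2,2)$ in nearly quadratic time? Is a constant ratio possible in time $f(k)$ times a polynomial? Can $O(\log k/\log\log k)$ be reached for every $k$, preferably with a much smaller exponent than that of Lemma 7.5?
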